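# A Sharp Threshold for Combining Inner and Outer Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized polyhedral approximation algorithm of Bertsekas and Yu can minimize $f+h$ on $\Re^n$ by linearizing $f$ from outside and $h$ from inside. We study its rate when $f$ is convex with an $L$-Lipschitz gradient and $h$ is $\mu$-strongly convex. Either linearization used alone is known to converge linearly, at a rate that depends only on $\kappa=L/\mu$. We show that their combination has a sharp threshold. In the worst case over problems, finite initial approximations, and subproblem solutions, the number of iterations needed to halve the algorithm's error bound is bounded independently of $n$ if $\kappa<1$, lies between $n-1$ and $O(n^2)$ if $\kappa=1$, and is exponential in $n$ if $\kappa>1$. Stalling also occurs from small initial approximations. With $\kappa=3$, one break point, one cutting plane, and unique subproblem solutions, the cost error can stay above 99% of its initial value for $2^{\Omega(n^{1/3})}$ iterations. With $\kappa=10^6$, five of each, and unfavorable tie-breaking, it can stay above 40% for $2^{\Omega(n)}$ iterations.

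## 1. INTRODUCTION

This paper concerns the problem

$$
\begin{aligned}&\text{minimize}\quad F(x)=f(x)+h(x)\\&\text{subject to}\quad x\in\Re^n,\end{aligned}\tag{1.1}
$$

where

- $f:\Re^n\mapsto\Re$ is convex, and $\nabla f$ is Lipschitz continuous with constant $L>0$;
- $h:\Re^n\mapsto(-\infty,\infty]$ is closed, proper, and strongly convex with modulus $\mu>0$.

We write $f_{opt}$ for the optimal value and $\kappa=L/\mu$. Since $L$ and $\mu$ refer to different functions, $\kappa$ can be any positive number. The constants need not be the best possible, so an example for one value of $\kappa$ serves for all larger values.

Bertsekas and Yu [BeY11] introduced the generalized polyhedral approximation (GPA) algorithm, in which each term of a sum is outer linearized, inner linearized, or kept exact. For problem (1.1), outer linearization of $f$ alone is a cutting plane method, and inner linearization of $h$ alone is generalized simplicial decomposition. We call these the *pure* methods. A distinctive feature of GPA is that both can be done at once, so that every subproblem is a linear program. We call this the *mixed* method. For it, [BeY11] proves asymptotic convergence and gives a computable error bound $\epsilon_k$, but no rate.

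Both pure methods gain a constant factor in accuracy every $O(1+\kappa)$ iterations, in any dimension. We determine when the convergence theorem for the mixed method can be strengthened to a dimension-free rate. Let $T(n,\kappa)$ be the worst-case number of iterations that it needs to halve $\epsilon_k$. Our results are as follows.

(a) For $n\ge2$ and $d=\lfloor n/2\rfloor$, the following bounds hold (Props. 3.4 and 4.2).

| | Lower bound on $T(n,\kappa)$ | Upper bound on $T(n,\kappa)$ |
|---|---|---|
| $\kappa<1$ | $\min\big\{d+1,\lfloor\frac{1+\kappa}{1-\kappa}\rfloor\big\}$ | $10/(1-\kappa)^2$ |
| $\kappa=1$ | $2d$ | $O(n^2)$ |
| $\kappa>1$ | $\big(\frac{\kappa}{2\sqrt\kappa-1}\big)^{(d-1)/2}$ | $(1+\sqrt{8\kappa})^{2n}$ |

These lower bounds use as many initial break points as there are stalled iterations, and an unfavorable choice among subproblem solutions. For every $\kappa>1$, a variant with $d$ initial break points stalls for $d$ iterations under *every* such choice (Prop. 4.3). Hence no tie-breaking rule moves the threshold.

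(b) For $\kappa=3$, the method can stall for $2^{\Omega(n^{1/3})}$ iterations from a single break point and a single cutting plane, with unique solutions of all these subproblems (Prop. 5.1).

(c) For $\kappa=10^6$ and unfavorable tie-breaking, it can stall for $2^{\Omega(n)}$ iterations from five break points and five cutting planes (Prop. 5.2). By (a), the order of this exponent is optimal.

In all the examples the true error $F(x_k)-f_{opt}$ stalls together with $\epsilon_k$. The bounds count iterations in terms of $n$ and $\kappa$; we do not claim that the hard functions have short descriptions.

The classical exponential lower bound for cutting planes is Nemirovski's example (see [Nes04], Section 3.3.2), which linearizes a nondifferentiable function. The mixed method can also be viewed as the double oracle algorithm [MGB03], whose convergence for continuous games is shown in [AHK21]. The closest lower bounds that we know are those of Zhang and Sandholm [ZhS24] for that algorithm. Their "bigger-number" game has unique iterates, but its mixed strategies lie in a space of exponential dimension. Their zero-sum example with $O(n)$ variables relies on ties among best responses, which strong convexity excludes, and stalls at accuracy of order $1/n$. Our examples stall at constant relative accuracy and constant $\kappa$, on problems that both pure methods solve quickly. To our knowledge, this separation and the threshold are new.

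Section 2 describes the methods. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 treats small initial approximations.

## 2. PURE AND MIXED LINEARIZATION

A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and $\star$ conjugation. Recall that $f^\star$ is $(1/L)$-strongly convex and that $\nabla h^\star$ is $(1/\mu)$-Lipschitz. The dual of problem (1.1) is to minimize $f^\star(\lambda)+h^\star(-\lambda)$, and its optimal value is $-f_{opt}$.

At iteration $k$ the mixed method holds nonempty finite sets $X_k$ and $\Lambda_k$, on which $h$ and $f^\star$, respectively, are subdifferentiable. Let

$$
\underline f_k(x)=\max_{\lambda\in\Lambda_k}\{\lambda'x-f^\star(\lambda)\},
$$

and let $\bar h_k$ be the largest convex function that agrees with $h$ on $X_k$. By [BeY11], Section 3, $\underline f_k^\star$ is the largest convex function that agrees with $f^\star$ on $\Lambda_k$. An iteration has two steps.

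(1) Find a primal and dual optimal pair for the minimization of $\underline f_k+\bar h_k$, that is, a pair with

$$
\lambda_k\in\partial\underline f_k(x_k),\qquad-\lambda_k\in\partial\bar h_k(x_k).\tag{2.1}
$$

(2) Add $\tilde\lambda_k=\nabla f(x_k)$ to $\Lambda_k$, and add $\tilde x_k=\nabla h^\star(-\lambda_k)$ to $X_k$.

The pair in step (1) exists by linear programming duality. Any sequence produced in this way is called a *run*. The error bound of [BeY11], Eq. (5.8), is

$$
\epsilon_k=\big(f(x_k)-\underline f_k(x_k)\big)+\big(h^\star(-\lambda_k)-\bar h_k^\star(-\lambda_k)\big).
$$

It vanishes if neither set grows, and we let the run continue in that case. By Eq. (2.1),

$$
\underline f_k(x_k)+\bar h_k(x_k)+\underline f_k^\star(\lambda_k)+\bar h_k^\star(-\lambda_k)=0,\tag{2.2}
$$

so that

$$
\epsilon_k=f(x_k)+\bar h_k(x_k)+\underline f_k^\star(\lambda_k)+h^\star(-\lambda_k)\ \ge\ F(x_k)-f_{opt}.\tag{2.3}
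$$

We define $T(n,\kappa)$ as the least $T$ such that $\min_{k\le T}\epsilon_k\le\epsilon_0/2$ for every problem (1.1) with these parameters, all initial sets, and every run. The tail of a run is a run, so the error bound reaches $2^{-s}\epsilon_0$ within $s\,T(n,\kappa)$ iterations.

For comparison we record the rate of the pure methods. Estimates of this kind are known [SVL07], as is the duality between the two methods ([BeY11], [Bac15], [ZGU18]).

**Proposition 2.1: (Pure Methods)** For either pure method, the optimal values $v_k$ of the approximate problems satisfy

$$
|v_k-f_{opt}|\le\Big(1-\frac1{4+4\kappa}\Big)^k|v_0-f_{opt}|.
$$

**Proof:** Suppose only $h$ is linearized, so that $\lambda_k=\nabla f(x_k)$ and $v_k\ge f_{opt}$. Put

$$
\gamma=\bar h_k(x_k)-h(\tilde x_k)+\lambda_k'(x_k-\tilde x_k)=v_k+f^\star(\lambda_k)+h^\star(-\lambda_k).
$$

The first expression gives $\gamma\ge\frac\mu2\|x_k-\tilde x_k\|^2$, and the second gives $\gamma\ge v_k-f_{opt}$. Evaluating the next approximate cost at $x_k+t(\tilde x_k-x_k)$ yields $v_{k+1}\le v_k-t\gamma+t^2\kappa\gamma$. Take $t=1/(2+2\kappa)$. The other pure method is this one applied to the dual problem, which has the same $\kappa$. **Q.E.D.**

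## 3. CONVERGENCE RATE ANALYSIS

The approximate optimal values of the mixed method need not be monotone, so the preceding argument does not apply. We will measure progress by the variance of the future iterates.

### 3.1 A Skew-Symmetric Formulation

For triples $u=(x,\lambda,a)$ and $v=(y,\nu,b)$ in $\Re^n\times\Re^n\times\Re$, define

$$
\sigma(u,v)=\nu'x-\lambda'y,\qquad\omega(u,v)=a-b+\sigma(u,v),\qquad|u|^2=\mu\|x\|^2+\frac1L\|\lambda\|^2.
$$

Both $\sigma$ and $\omega$ change sign when their arguments are exchanged, and $\omega$ is affine in each argument. The Cauchy–Schwarz inequality gives

$$
\sigma(u,v)\le\sqrt\kappa\,|u|\,|v|.\tag{3.1}
$$

Let $E$ and $E_k$ be the epigraphs of $h(x)+f^\star(\lambda)$ and $\bar h_k(x)+\underline f_k^\star(\lambda)$. Given a run, put

$$
z_k=\big(x_k,\lambda_k,\bar h_k(x_k)+\underline f_k^\star(\lambda_k)\big),\qquad w_k=\big(\tilde x_k,\tilde\lambda_k,h(\tilde x_k)+f^\star(\tilde\lambda_k)\big),\qquad M_{kj}=\omega(z_k,w_j).
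$$

Then $E_k\subset E_{k+1}\subset E$, $z_k\in E_k$, and $w_k\in E_{k+1}$.

**Proposition 3.1:** We have $M_{kk}=\epsilon_k$, and

$$
\omega(z_k,z_j)\le0,\quad M_{kj}\le0\qquad\text{for }j<k,\tag{3.2}
$$

$$
\omega(z_k,v)+\tfrac12|v-w_k|^2\le\epsilon_k\qquad\text{for }v\in E.\tag{3.3}
$$

**Proof:** The maximum of $\omega(z_k,\cdot)$ over $E_k$ is the left side of Eq. (2.2), which proves Eq. (3.2). For $v=(y,\nu,b)\in E$,

$$
\omega(z_k,v)\le\bar h_k(x_k)+\underline f_k^\star(\lambda_k)+\big(\nu'x_k-f^\star(\nu)\big)+\big(-\lambda_k'y-h(y)\big),
$$

with equality at $v=w_k$. The two terms in parentheses are strongly concave, with moduli $1/L$ and $\mu$. They attain their maxima $f(x_k)$ and $h^\star(-\lambda_k)$ at $\tilde\lambda_k$ and $\tilde x_k$. Now use Eq. (2.3). **Q.E.D.**

**Proposition 3.2:** Every run satisfies:

(a) $|z_k-w_j|^2\le2\epsilon_j$ for $j\le k$.

(b) $|w_k-w_j|\le\sqrt\kappa\,|z_k-z_j|$ for all $j,k$.

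(c) $\epsilon_k\le\frac\kappa2|z_k-z_j|^2\le4\kappa\epsilon_j$ for $j<k$.

**Proof:** Part (a) follows from Eq. (3.3) at index $j$, because $\omega(z_j,z_k)\ge0$. Next, expansion gives

$$
(\epsilon_k-M_{kj})+(\epsilon_j-M_{jk})=\sigma(z_k-z_j,w_k-w_j).\tag{3.4}
$$

By Eq. (3.3), each term in parentheses on the left is at least $\frac12|w_k-w_j|^2$. With Eq. (3.1), this proves (b). If $j<k$, then $M_{kj}\le0$, so

$$
\epsilon_k\le\sqrt\kappa\,|z_k-z_j|\,|w_k-w_j|-\tfrac12|w_k-w_j|^2\le\tfrac\kappa2|z_k-z_j|^2.
$$

Finally, (a) gives $|z_k-z_j|^2\le8\epsilon_j$. **Q.E.D.**

The threshold comes from the next inequality. It says that an iterate must be far from any average of later iterates, relative to their spread.

**Proposition 3.3: (Variance Inequality)** Fix $j$, and let $\beta$ be a probability distribution on finitely many indices $k>j$. Let $m=\sum_k\beta_kz_k$ and $V=\sum_k\beta_k|z_k-m|^2$. Then

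$$
V+2\sum_k\beta_k|M_{kj}|\le\kappa\,|z_j-m|^2.
$$

**Proof:** Apply Eq. (3.3) at index $j$ with $v=z_k$, and average over $k$:

$$
\omega(z_j,m)+\tfrac12V+\tfrac12|w_j-m|^2\le\omega(z_j,w_j).
$$

By Eq. (3.2), $\sum_k\beta_k|M_{kj}|=-\omega(m,w_j)$. Hence

$$
\begin{aligned}
\tfrac12V+\sum_k\beta_k|M_{kj}|&\le\omega(z_j,w_j)-\omega(z_j,m)-\omega(m,w_j)-\tfrac12|w_j-m|^2\\
&=\sigma(z_j-m,w_j-m)-\tfrac12|w_j-m|^2.
\end{aligned}
$$

By Eq. (3.1), the last expression is at most $\frac\kappa2|z_j-m|^2$. **Q.E.D.**

### 3.2 Upper Bounds

**Proposition 3.4:**

(a) For every $\kappa>0$, $T(n,\kappa)\le(1+\sqrt{8\kappa})^{2n}$.

(b) If $\kappa<1$, every run satisfies

$$
\epsilon_k\le4\rho^k\epsilon_0,\qquad\rho=\frac{4\kappa}{(1+\kappa)^2}<1.
$$

In particular, $T(n,\kappa)\le10/(1-\kappa)^2$.

(c) $T(n,1)\le10^8(2n+2)^2$.

**Proof:** If $\epsilon_0=0$, all $\epsilon_k$ vanish by Prop. 3.2(c). Otherwise we multiply $f$ and $h$ by a common constant to make $\epsilon_0=1$. By Prop. 3.2(a),

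$$
|z_k-w_0|^2\le2\qquad\text{for all }k.\tag{3.5}
$$

(a) Suppose $\epsilon_k>1/2$ for all $k<N$. By Prop. 3.2(c), the points $z_0,\dots,z_{N-1}$ are at mutual distances greater than $1/\sqrt\kappa$. On the first $2n$ coordinates $|\cdot|$ is a norm. In that space the balls of radius $r=1/(2\sqrt\kappa)$ around these points are disjoint and lie in a ball of radius $\sqrt2+r$. Comparing volumes gives $N\le(1+\sqrt{8\kappa})^{2n}$.

For (b) and (c), fix $N\ge1$ and $\alpha\in(0,1/2]$. We define distributions $\beta^j$ on $\{j,\dots,N\}$ backwards in time. Let $\beta^{N-1}$ be uniform on $\{N-1,N\}$. For $j\le N-2$, let $\beta^j$ give weight $\alpha$ to $j$ and weight $(1-\alpha)\beta^{j+1}_k$ to each $k>j$. Let $m_j$ and $V_j$ be the corresponding mean and variance of the $z_k$.

Equation (3.5) implies $V_j\le2$. For $j\le N-2$ we have

$$
V_j=(1-\alpha)V_{j+1}+\alpha(1-\alpha)|z_j-m_{j+1}|^2,
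$$

so Prop. 3.3 gives

$$
V_j\ge(1-\alpha)\Big(1+\frac\alpha\kappa\Big)V_{j+1}+\frac{2\alpha(1-\alpha)}\kappa\sum_{k>j}\beta_k^{j+1}|M_{kj}|.\tag{3.6}
$$

(b) Take $\alpha=(1-\kappa)/2$. The coefficient of $V_{j+1}$ in Eq. (3.6) is then $1/\rho$, so $V_{N-1}\le2\rho^{N-1}$. By Prop. 3.2(c),

$$
\epsilon_N\le\tfrac\kappa2|z_N-z_{N-1}|^2=2\kappa V_{N-1}\le4\kappa\rho^{N-1}\le4\rho^N.
$$

The bound on $T$ follows from $\rho\le\exp(-(1-\kappa)^2/4)$.

(c) Put $s=2n+2$, $B=10^4s$, $N=B^2$, and $\alpha=1/B$. Suppose that $\epsilon_k>1/2$ for all $k<N$. We will find a large, nearly triangular submatrix of $M$, and show that this contradicts the low rank of $M$.

Divide $\{0,\dots,N-1\}$ into $B$ blocks of $B$ consecutive indices. For $j<k$ in the same block,

$$
(1-\alpha)\beta_k^{j+1}\ge\alpha(1-\alpha)^{B-1}\ge\alpha/3.
$$

The coefficient of $V_{j+1}$ in Eq. (3.6) is now $1-\alpha^2$. Summing over $j$, we obtain

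$$
\frac{2\alpha^2}3\sum_{j<k\text{ in the same block}}|M_{kj}|\le V_0+2N\alpha^2\le4.
$$

Therefore some block $I$ satisfies

$$
\sum_{j,k\in I,\ j<k}|M_{kj}|\le6B.\tag{3.7}
$$

For all $j,k$, Eq. (3.5) and Prop. 3.2(b) give $|w_k-w_j|^2\le|z_k-z_j|^2\le8$. Thus $M_{kj}\ge-8$ by Eq. (3.4), while $M_{kj}\le\epsilon_k\le4$. Moreover,

$$
M_{kj}=M_{k0}+(M_{0j}-1)+\sigma(z_k-z_0,w_j-w_0).
$$

When $\kappa=1$, $\sigma(u,v)$ is the inner product of $(\sqrt\mu\,x,-\lambda/\sqrt L)$ and $(\nu/\sqrt L,\sqrt\mu\,y)$, whose norms are $|u|$ and $|v|$. Hence $M_{kj}=\phi_k'\chi_j$ for vectors in $\Re^s$ with

$$
\|\phi_k\|^2\le64+1+8=73,\qquad\|\chi_j\|^2\le1+81+8=90.
$$

We finish with a standard determinant argument from recursive least squares (cf. [LaW82], [RuV13]). For $k\in I$, let $G_k$ be the identity matrix plus $\sum_{j\in I,\,j\le k}\chi_j\chi_j'$. By Eq. (3.7),

$$
\sum_{k\in I}\phi_k'G_k\phi_k\le(73+16)B+8\cdot6B\le150B.
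$$

We also have $\det(G_k-\chi_k\chi_k')=(1-\chi_k'G_k^{-1}\chi_k)\det G_k$. Take logarithms, telescope, and bound the last determinant by means of its trace. This gives

$$
\sum_{k\in I}\chi_k'G_k^{-1}\chi_k\le s\ln(1+90B/s).
$$

By the Cauchy–Schwarz inequality,

$$
\frac{B^2}4<\Big(\sum_{k\in I}\phi_k'\chi_k\Big)^2\le150Bs\ln(1+90B/s).
$$

Thus $10^4<600\ln(1+9\cdot10^5)<8400$, a contradiction. **Q.E.D.**

## 4. LOWER BOUNDS

From now on $n=2d$. Odd dimensions are handled by adding a coordinate that $f$ ignores and $h$ constrains to be zero.

### 4.1 From Finite Games to Convex Problems

Let $K=\sqrt\kappa$, and let $J$ be the skew-symmetric map $J(u,v)=K(-v,u)$ on $\Re^d\times\Re^d$. Given a finite set $P\subset\Re^n$ and numbers $b(p)$, $p\in P$, define

$$
A(p,q)=b(p)-b(q)+q'Jp.
$$

This is the payoff to $q$ against $p$ in a symmetric zero-sum game. For a probability distribution $\xi$ on $P$, we write $x(\xi)$, $b(\xi)$, and $A(\xi,q)$ for the averages of $p$, $b(p)$, and $A(p,q)$. A point is identified with the distribution concentrated at it.

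An *equilibrium* of a nonempty subset $Q\subset P$ is a distribution $\xi$ on $Q$ such that $A(\xi,q)\le0$ for all $q\in Q$. One exists by the minimax theorem. We say that $\hat q\in P$ *answers* $\xi$ if

$$
A(\xi,\hat q)-A(\xi,q)\ge\tfrac12\|q-\hat q\|^2\qquad\text{for all }q\in P.\tag{4.1}
$$

Following the usual interpolation procedure for strongly convex functions (see [THG17]), define

$$
h(x)=\tfrac12\|x\|^2+\min_{\xi:\,x(\xi)=x}\ \sum_{p\in P}\xi(p)\big(b(p)-\tfrac12\|p\|^2\big),\qquad f(x)=h^\star(Jx),\tag{4.2}
$$

where $h=\infty$ outside $\mathrm{conv}(P)$. This is a problem (1.1) with $\mu=1$ and $L=\kappa$, and $h(x(\xi))\le b(\xi)$ for every $\xi$.

**Proposition 4.1: (Realization)** Let $P_0$ be a nonempty set of extreme points of $\mathrm{conv}(P)$. Let $q_0,\dots,q_{N-1}\in P$ and $P_{k+1}=P_k\cup\{q_k\}$. Assume that each $q_k$ answers an equilibrium $\xi_k$ of $P_k$. Then the problem (4.2) has $f_{opt}=0$, and the following hold for the mixed method started from $X_0=P_0$, $\Lambda_0=J'P_0$.

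(a) There is a run such that, for $k<N$, $x_k=x(\xi_k)$, $\lambda_k=J'x_k$, $\epsilon_k=2A(\xi_k,q_k)$, and

$$
F(x_k)=A(\xi_k,q_k)+h(x_k)-b(\xi_k).\tag{4.3}
$$

If $\xi_k$ is a single point, then $F(x_k)=A(\xi_k,q_k)$.

(b) Suppose that each $q_k$ answers every equilibrium of $P_k$. Then in every run, and for each $k<N$, there are equilibria $\xi,\zeta$ of $P_k$ with

$$
x_k=x(\xi),\qquad\lambda_k=J'x(\zeta),\qquad\epsilon_k=A(\xi,q_k)+A(\zeta,q_k),
$$

and Eq. (4.3) holds with $\xi$ in place of $\xi_k$.

**Proof:** Since $J$ is invertible, $f^\star(J'y)=h(y)$. The dual cost at $J'y$ is therefore $h(y)+h^\star(Jy)=F(y)$, so $f_{opt}=-f_{opt}=0$. The function $h$ is quadratic plus polyhedral, hence subdifferentiable on its domain. Thus the initial sets are admissible.

Suppose $\hat q$ answers $\xi$. Equation (4.1) can be rewritten as

$$
b(q)-\tfrac12\|q\|^2\ge b(\hat q)-\tfrac12\|\hat q\|^2+\big(Jx(\xi)-\hat q\big)'(q-\hat q),\qquad q\in P.
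$$

The affine function on the right therefore supports the polyhedral term of $h$ at $\hat q$. It follows that

$$
h(\hat q)=b(\hat q),\qquad\nabla h^\star\big(Jx(\xi)\big)=\hat q.\tag{4.4}
$$

We also have $h=b$ on $P_0$, by extremality. So $h=b$ on every $P_k$.

Assume inductively that $X_k=P_k$ and $\Lambda_k=J'P_k$. Then

$$
\underline f_k(x)=\max_{q\in P_k}\{q'Jx-b(q)\}=\bar h_k^\star(Jx),\qquad\underline f_k^\star(J'x)=\bar h_k(x).
$$

The approximate primal cost at $x$ and the approximate dual cost at $J'x$ are both equal to

$$
\min_{\xi\text{ on }P_k,\ x(\xi)=x}\ \max_{q\in P_k}A(\xi,q).
$$

The inner maximum is nonnegative, because $\sum_q\xi(q)A(\xi,q)=0$. It vanishes exactly at equilibria. Hence the optimal pairs are precisely $(x(\xi),J'x(\zeta))$ with $\xi,\zeta$ equilibria of $P_k$, and every equilibrium satisfies $\bar h_k(x(\xi))=b(\xi)$.

If $q_k$ answers both $\xi$ and $\zeta$, Eq. (4.4) gives $\tilde x_k=q_k$ and $\tilde\lambda_k=J'q_k$, which completes the induction. It also gives

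$$
f(x_k)=A(\xi,q_k)-b(\xi),\qquad h^\star(-\lambda_k)=A(\zeta,q_k)-b(\zeta).
$$

The formulas for $F(x_k)$ and $\epsilon_k$ follow, the latter from Eq. (2.3). **Q.E.D.**

### 4.2 Sharpness of the Threshold

The three cases of the next proposition correspond to the classical behavior of spherical codes with obtuse, right, and acute minimum angles ([Ran55], [Sha59]).

**Proposition 4.2:** For $n\ge2$ and $d=\lfloor n/2\rfloor$,

$$
T(n,\kappa)\ge\begin{cases}\min\big\{d+1,\lfloor(1+\kappa)/(1-\kappa)\rfloor\big\}&\text{if }\kappa<1,\\2d&\text{if }\kappa=1,\\\big(\kappa/(2\sqrt\kappa-1)\big)^{(d-1)/2}&\text{if }\kappa>1.\end{cases}
$$

**Proof:** Let $\eta=\min\{1,K\}$ and $\theta=1-(1+\eta^2)/(2K\eta)$. Suppose $u_0,\dots,u_{N-1}\in\Re^d$ are unit vectors with $u_j'u_k\le\theta$ for $j\ne k$. Let $P$ consist of the points

$$
p_k=(u_k,0),\quad b(p_k)=0,\qquad q_k=(0,\eta u_k),\quad b(q_k)=K\eta\theta,
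$$

and let $P_0=\{p_0,\dots,p_{N-1}\}$. All points lie on an ellipsoid, so they are extreme. We have

$$
A(p_k,p_j)=0,\qquad A(p_k,q_j)=K\eta(u_k'u_j-\theta).
$$

Thus $p_k$ is an equilibrium of $P_k$. It is answered by $q_k$, since for all $j$,

$$
\begin{aligned}
A(p_k,q_k)-A(p_k,p_j)&=\tfrac12(1+\eta^2)=\tfrac12\|p_j-q_k\|^2,\\
A(p_k,q_k)-A(p_k,q_j)&=K\eta(1-u_k'u_j)\ge\eta^2(1-u_k'u_j)=\tfrac12\|q_j-q_k\|^2.
\end{aligned}
$$

By Prop. 4.1(a), some run has $\epsilon_k=2F(x_k)=1+\eta^2$ for all $k<N$. Hence $T(n,\kappa)\ge N$, and it remains to choose the $u_k$.

If $\kappa<1$, then $\theta=-(1-\kappa)/(2\kappa)$. The case $N=1$ is trivial. For $2\le N\le d+1$ take the vertices of a regular simplex. Their inner products are $-1/(N-1)$, which is at most $\theta$ when $N\le(1+\kappa)/(1-\kappa)$.

If $\kappa=1$, then $\theta=0$. Take the coordinate vectors and their negatives.

If $\kappa>1$, then $\theta=1-1/K\in(0,1)$, and we may assume $d\ge2$. Take a maximal admissible family, so that the caps $\{u\mid u'u_k>\theta\}$ cover the unit sphere. With $r=\sqrt{1-\theta^2}$, the area of a cap is proportional to

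$$
r^{d-1}\int_0^1\frac{t^{d-2}}{\sqrt{1-r^2t^2}}\,dt,
$$

so it is at most $r^{d-1}$ times the area of a hemisphere. Hence $N\ge r^{-(d-1)}$, where $r^2=(2\sqrt\kappa-1)/\kappa$. **Q.E.D.**

Together with Prop. 3.4(a), this gives $\ln T(n,\kappa)=\Theta(n\ln\kappa)$, uniformly for $n\ge4$ and $\kappa\ge2$. We next show that the location of the threshold does not depend on tie-breaking.

**Proposition 4.3:** For every $\kappa>1$ and $d\ge1$, there is a problem (1.1) on $\Re^{2d}$, with initial sets of size $d$, such that $F(x_0)>f_{opt}$ and every run satisfies

$$
\epsilon_k\ge0.99\,\epsilon_0,\qquad F(x_k)-f_{opt}\ge0.99\big(F(x_0)-f_{opt}\big),\qquad k<d.
$$

**Proof:** Let $e_0,\dots,e_{d-1}$ be the coordinate vectors, and let $\tau>0$. Put

$$
p_k=(e_k,0),\quad b(p_k)=\tau k,\qquad q_k=(0,e_k),\quad b(q_k)=\tau d,
$$

with $P_0=\{p_0,\dots,p_{d-1}\}$. Let $\xi$ be any equilibrium of $P_k$, where $k<d$.

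For $j<k$, the inequality $A(\xi,q_j)=b(\xi)-\tau d+K\xi(p_j)\le0$ gives $\xi(p_j)\le\tau d$. Since $q_k\notin P_k$, the inequality $A(\xi,p_k)\le0$ reads $b(\xi)\le\tau k$. Every point other than $p_0,\dots,p_k$ has $b\ge\tau(k+1)$. The total weight of these points is therefore at most $\sum_{j<k}(k-j)\xi(p_j)\le\tau d^3$. So all equilibria of $P_k$ converge uniformly to $p_k$ as $\tau\to0$.

At $\tau=0$ and $\xi=p_k$, the two sides of Eq. (4.1), for $\hat q=q_k$ and $q\ne q_k$, are $K$ and $1$. Since $K>1$, Prop. 4.1(b) applies for all small $\tau$. Moreover,

$$
\tfrac12\|x(\xi)\|^2-\tfrac12\le h(x(\xi))\le b(\xi)\le\tau d.
$$

Thus $\epsilon_k\to2K$ and $F(x_k)\to K$ as $\tau\to0$, uniformly over runs and over $k<d$. **Q.E.D.**

## 5. SMALL INITIAL APPROXIMATIONS

In Section 4 the points that delay the method were present from the start. We now construct problems in which the method generates such points itself. Throughout this section $b=0$.

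### 5.1 One Initial Point and Unique Iterates

The first example adapts the bigger-number game of [ZhS24], in which each strategy loses to all later ones and loses most to its successor. Here the game must also be represented by bounded vectors in low dimension, with the margin (4.1). We obtain the margin from Fourier modes. The ordering comes from the familiar binary tree representation of integer comparison, compressed by random projection (cf. [ALS13]).

We use the Johnson–Lindenstrauss lemma [JoL84] in the following form. Given $m\ge2$ Euclidean vectors of norm at most $2$ and $\gamma\in(0,1)$, there is a linear map into $\Re^d$, with $d\le C\gamma^{-2}\ln m$ and $C$ an absolute constant, that changes each of their inner products and squared norms by at most $\gamma$.

**Proposition 5.1:** There is a constant $c>0$ such that, for all sufficiently large $n$, some problem (1.1) with $\kappa=3$ and singleton initial sets has the following property. For all $k\le2^{cn^{1/3}}$, the pair $(x_k,\lambda_k)$ is uniquely determined, and

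$$
F(x_k)-f_{opt}=\tfrac12\epsilon_k>0.99\big(F(x_0)-f_{opt}\big)>0.
$$

**Proof:** Let $D\ge1$ be an integer, $N=2^D$, and $\delta=1/(200D)$. Complex inner products are conjugate-linear in the first argument.

Consider the unit vectors $s_k(t)=e^{\mathrm ikt}$ in $L^2\big([0,\pi],\frac12\sin t\,dt\big)$. For $j<k$, integration gives

$$
\langle s_j,s_k\rangle=\begin{cases}\mathrm i\pi/4&\text{if }k-j=1,\\1/\big(1-(k-j)^2\big)&\text{if }k-j\text{ is even},\\0&\text{otherwise.}\end{cases}
$$

Write $k\in\{0,\dots,N-1\}$ in binary as $k_1\cdots k_D$, most significant digit first. Using orthonormal vectors indexed by the binary strings of length less than $D$, set

$$
y_k=\sum_{l=1}^D\mathrm i^{\,k_l}\,e_{k_1\cdots k_{l-1}}.
$$

Then $\|y_k\|^2=D$. If $j<k$ and their longest common prefix has length $l$, then $\langle y_j,y_k\rangle=l+\mathrm i$.

The vectors $g_k=(s_k,\sqrt\delta\,y_k)$ therefore satisfy $\|g_k\|^2=1.005$ and, for $j<k$,

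$$
-\tfrac13\le\operatorname{Re}\langle g_j,g_k\rangle\le0.005,\qquad\operatorname{Im}\langle g_j,g_k\rangle=\begin{cases}\pi/4+\delta&\text{if }k=j+1,\\\delta&\text{otherwise.}\end{cases}
$$

Express the $g_k$ in an orthonormal basis of their span. Apply the Johnson–Lindenstrauss lemma, with $\gamma=\delta/8$, to their $2N$ real and imaginary parts. This yields $p_0,\dots,p_{N-1}\in\mathbb C^d$, with $d=O(D^3)$, such that

$$
\big|\langle p_j,p_k\rangle-\langle g_j,g_k\rangle\big|\le\delta/2\qquad\text{for all }j,k.
$$

Identify $\mathbb C^d$ with $\Re^{2d}$, and let $P=\{p_0,\dots,p_{N-1}\}$. Then $J$ is multiplication by $\mathrm i\sqrt3$, and $A(p,q)=\sqrt3\operatorname{Im}\langle p,q\rangle$. The point $p_0$ is extreme, since it is the unique maximizer of $\operatorname{Re}\langle p_0,\cdot\rangle$ on $P$. Take $P_k=\{p_0,\dots,p_k\}$ and $q_k=p_{k+1}$ for $k\le N-2$.

We have $A(p_j,p_k)>0$ whenever $j<k$. Hence $p_k$ is an equilibrium of $P_k$. It is the only one, because any other distribution $\xi$ on $P_k$ has $A(\xi,p_k)>0$. For $l\ne k+1$,

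$$
A(p_k,p_{k+1})-A(p_k,p_l)\ge\sqrt3\,(\pi/4-\delta)>1.35,
$$

whereas

$$
\tfrac12\|p_l-p_{k+1}\|^2\le1.005+\tfrac13+\delta<1.35.
$$

So $p_{k+1}$ answers $p_k$. By Prop. 4.1(b), every run has $(x_k,\lambda_k)=(p_k,J'p_k)$ for $k\le N-2$, and

$$
F(x_k)=\tfrac12\epsilon_k=A(p_k,p_{k+1})\in\sqrt3\,\big[\tfrac\pi4+\tfrac\delta2,\ \tfrac\pi4+\tfrac{3\delta}2\big].
$$

The ratio of the endpoints exceeds $0.99$. Given $n$, choose $D$ to be a sufficiently small multiple of $n^{1/3}$, rounded down, and pad with unused coordinates. **Q.E.D.**

### 5.2 Five Initial Points and Exponentially Many Iterations

The second example is arranged in levels. Each pair of points in one level causes the method to generate a point of the next level. The number of points is thus roughly squared from level to level, while the required dimension only doubles.

**Proposition 5.2:** There is a constant $c>0$ such that, for all sufficiently large $n$, some problem (1.1) with $\kappa=10^6$ and initial sets of size five has a run with

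$$
\epsilon_k\ge\tfrac12\epsilon_0,\qquad F(x_k)-f_{opt}\ge\tfrac7{16}\big(F(x_0)-f_{opt}\big)>0,\qquad k\le2^{cn}.
$$

**Proof:** Let $N_0=4$ and $N_{r+1}=\binom{N_r}2$. The set $P$ has levels $r=0,\dots,R$. Level $r$ consists of $N_r$ *ordinary* points and one *guard* $g_r$. The ordinary points of level $r+1$ are denoted $q_S$, where $S$ ranges over the two-element sets of ordinary points of level $r$.

Assign to the ordinary points $p$ of level $r$ unit vectors $\ell(p)\in\Re^{d_r}$ with pairwise inner products in $[0,1/6]$. This can be done with $d_r=O(\ln N_r)$. Indeed, by Hoeffding's inequality, normalized random sign vectors $y$ in such a dimension have, with positive probability, all pairwise inner products in $[-1/11,1/11]$. We then take $\ell=(\sqrt{11/12}\,y,\sqrt{1/12})$. At level $0$ we use orthonormal vectors instead.

Put $\ell(g_r)=0$ and $\ell(S)=\sum_{p\in S}\ell(p)$. For distinct pairs $S,\hat S$ in the same level,

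$$
2\le\|\ell(S)\|^2\le\tfrac73,\qquad\ell(S)'\ell(\hat S)\le\tfrac32.\tag{5.1}
$$

Let $\Re^d$ be the orthogonal sum of the blocks $\Re^{d_r}\times\Re$, $r=0,\dots,R$. A point $p=(u(p),v(p))$ of level $r$ has $u(p)=\frac14(\ell(p),1)$ in block $r$. At level $0$, $v(p)=0$. At level $r\ge1$, $v(p)$ lies in block $r-1$ and is given by

$$
v(g_r)=\tfrac1{250}(0,1),\qquad v(q_S)=\tfrac1{250}\big(56\,\ell(S),-6\big).
$$

All other coordinates are zero. Every point satisfies

$$
\|p\|^2\le\frac18+\frac{56^2\cdot\frac73+36}{250^2}<\frac14.\tag{5.2}
$$

The payoff $A$ vanishes unless its arguments lie in adjacent levels. Since $K=1000$, for $p$ in level $r$ and $q_S$ in level $r+1$ we have

$$
A(p,g_{r+1})=1,\qquad A(p,q_S)=56\,\ell(p)'\ell(S)-6\ge-6.\tag{5.3}
$$

Let $P_0$ be level $0$. Its five points are affinely independent, and they are exactly the maximizers over $P$ of the last coordinate of block $0$ in $u$. Hence they are extreme.

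The run has phases $r=0,\dots,R-1$. Phase $r$ begins with levels $0,\dots,r$ present. It goes through the pairs $S$ of ordinary points of level $r$ in any order. For each $S$ it uses the distribution $\xi_S$ with weight $12/14$ on $g_r$ and $1/14$ on each point of $S$, and adds $q_S$. Finally, it uses the distribution $g_r$ and adds $g_{r+1}$. By Eqs. (5.1) and (5.3),

$$
A(\xi_S,q_{\hat S})=4\,\ell(S)'\ell(\hat S)-6\quad\begin{cases}\ge2&\text{if }\hat S=S,\\\le0&\text{if }\hat S\ne S.\end{cases}\tag{5.4}
$$

Each of these distributions is an equilibrium when it is used. Only levels $r-1$ and $r+1$ need checking. For $p$ in level $r-1$, Eq. (5.3) and skew-symmetry give

$$
A(\xi_S,p)\le\frac{-12+6+6}{14}=0,\qquad A(g_r,p)=-1.
$$

For the points of level $r+1$ already added, use Eq. (5.4) and $A(g_r,q_{\hat S})=-6$.

Next we check the answers. Against $\xi_S$, the point $q_S$ earns at least $2$, the guard $g_{r+1}$ earns $1$, and every other point earns at most $0$. Against $g_r$, the guard $g_{r+1}$ earns $1$ and every other point earns at most $0$. So the added point always leads by at least $1$, while the right side of Eq. (4.1) is at most $1/2$ by Eq. (5.2).

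Proposition 4.1(a) now gives a run that follows these phases for more than $N_R$ iterations, with $\epsilon_0=4$ and $\epsilon_k\ge2$. Equations (4.2) and (5.2) imply $-1/8\le h\le0$ on $\mathrm{conv}(P)$. By Eq. (4.3), $F(x_0)\le2$ and $F(x_k)\ge7/8$ throughout the phases.

Finally, $N_r^{5/4}\le N_{r+1}\le N_r^2$. The first inequality implies $2d\le C\ln N_R$ for an absolute constant $C$. Given $n$, take the largest $R$ with $C\ln N_R\le n$, and pad with unused coordinates. The second inequality gives $N_R\ge\exp(n/(2C))$. **Q.E.D.**

## 6. CONCLUSIONS

For the sum of a smooth convex function and a strongly convex function, the mixed GPA method has a dimension-free rate, valid for all finite initial approximations and all subproblem solutions, exactly when $\kappa<1$. In that range the memoryless iteration $(x,\lambda)\mapsto(\nabla h^\star(-\lambda),\nabla f(x))$ is already a contraction. For $\kappa>1$ the worst case is exponential in the dimension, although each linearization used alone retains a dimension-free rate. A polynomial guarantee for the combination therefore requires further assumptions or a change in the algorithm.

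Some gaps remain. The dimension-free halving time as $\kappa\uparrow1$ lies between the orders $(1-\kappa)^{-1}$ and $(1-\kappa)^{-2}$, and the halving time at $\kappa=1$ lies between the orders $n$ and $n^2$. For singleton initial sets, our results locate the threshold only within $[1,3]$. We also do not know whether $2^{\Omega(n)}$ iterations can be forced at constant $\kappa$ when all subproblem solutions are unique.
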